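# When Peer Effects Backfire under Optimal Pricing: The Exact Worst-Case Consumption of Identical Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether peer comparisons still save electricity when the seller adjusts its prices to them. We work in the two-stage game of Zhou, Roozbehani, Dahleh, and Tomlin, where identical users facing a fixed common price consume less on every network. For identical users and optimal nonnegative personalized prices, we determine the supremum of average consumption over all directed networks, of any size, in which no user's influence exceeds a given bound. It follows that peer effects of common strength $\gamma$ raise aggregate consumption on some network if and only if $2c>2b+3\gamma$, where $c$ and $b$ are the curvatures of cost and utility. For heterogeneous users we prove upper bounds under optimal prices, and a necessary and sufficient condition for every user's consumption to be nonincreasing in the peer effects under fixed prices.

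## I. Introduction

Reports that compare a household with its neighbors are a common instrument of demand-side management, and field experiments credit them with savings of about two percent [2]. Such experiments hold tariffs fixed. A seller who knows the comparison network, however, gains from lowering the prices of influential households, because their consumption raises the demand of others. This response works against the savings.

Zhou, Roozbehani, Dahleh, and Tomlin [1] model this setting as a two-stage game. Their Theorem 2 gives the equilibrium under perfect price discrimination through a matrix inverse. That formula omits the game's constraint that prices be nonnegative, and it fails when influence is concentrated. Their Theorem 6 shows that peer effects reduce the consumption of identical users on every network, but holds the price fixed. Whether the reduction survives in the equilibrium of the full game is left open.

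Optimal prices under network externalities were characterized in [3], [4], and the value of price discrimination was studied in [5], [6]. Later work treats concave interactions under a diagonal dominance condition [7], nonlinear utilities [8], and price regulation on symmetric networks [9]. Comparative statics for comparisons with a local average, without a seller, appear in [10]. Nested and hierarchical networks are known to be optimal in design problems with complementarities [11], [12]. We know of no earlier result that gives the largest equilibrium consumption over directed networks when the seller optimizes over nonnegative prices.

Our main result, Theorem 2, gives this quantity exactly for identical users, for all parameter values and every influence bound $s>1$. It covers networks on which profit is not concave and networks on which some prices are zero. It yields an exact condition for peer effects to backfire, and it locates the influence needed for this within an interval of length five. For heterogeneous users we obtain upper bounds, and we extend Theorem 6 of [1] to a necessary and sufficient condition. The main proof sums optimality conditions over level sets, an idea from Talenti [13] and Lovász and Simonovits [14]. The additional work lies in controlling the multipliers of the price constraints and in constructing matching networks.

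Section II describes the game. Section III states the results on consumption. Section IV presents the extremal networks and compares price discrimination with a single price. Section V concludes, and the Appendix contains the proofs.

## II. Game-Theoretic Model

### A. Players

The model is that of [1]. A *network* on $n\ge2$ users is a nonnegative matrix $W$ with zero diagonal and unit row sums. User $i$ consumes $x_i\ge0$ at price $p_i$ and obtains

$$u_i=a_ix_i-b_ix_i^2-p_ix_i+\gamma_ix_i\big((Wx)_i-x_i\big).$$

The seller earns $\sum_i(p_ix_i-c_ix_i^2)$. We assume $a_i,b_i>0$ and $c_i,\gamma_i\ge0$. The further conditions $p_i<a_i$ and $\gamma_i<b_i$ of [1] are not imposed. Put

$$k_i=2b_i+c_i,\quad B=\operatorname{diag}(2b_i),\quad \Gamma=\operatorname{diag}(\gamma_i),\quad A=B+2\Gamma-\Gamma W.$$

We write $\mathbf a=(a_i)$ and $\langle x\rangle=\frac1n\sum_ix_i$. Users are *identical* if they share the parameters $a,b,c,\gamma$, and then $k=2b+c$.

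**Definition 1.** The *influence* of user $j$ is $\sum_iw_{ij}$. The set $\mathcal W_s$ consists of all networks, of any size, in which every influence is at most $s$.

### B. Two-Stage Game

1. The seller chooses a price vector $p\ge0$ to maximize profit, anticipating the users' response.
2. The users play a Nash equilibrium given $p$.

An *equilibrium* $x^*$ is the consumption vector of a subgame-perfect equilibrium. Without peer effects it is $x_i^0=a_i/(2k_i)$. We say that $x^*$ *backfires* if $\sum_ix_i^*>\sum_ix_i^0$.

### C. Subgame-Perfect Equilibrium

As in [3], [7], we let the seller choose quantities. This gives the following standard optimality conditions.

**Lemma 1.** *Equilibria exist. They are the maximizers of*

$$\Pi(x)=\sum_ix_i\big(a_i+\gamma_i(Wx)_i-(k_i+2\gamma_i)x_i\big)\tag{1}$$

*over $\{x\ge0:Ax\le\mathbf a\}$. Let $x$ be an equilibrium and put $v_i=a_i+\gamma_i(Wx)_i$. Then $0<x_i\le\max_ja_j/(2b_j+\gamma_j)$, and there is $\lambda\ge0$ with*

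$$(2k_i+4\gamma_i)x_i+(2b_i+2\gamma_i)\lambda_i=v_i+\sum_j\gamma_jw_{ji}(x_j+\lambda_j),\tag{2}$$

*where $\lambda_i>0$ only if $(2b_i+2\gamma_i)x_i=v_i$. Moreover, $(2k_i+4\gamma_i)x_i\ge v_i$ for all $i$.*

For $\lambda=0$, equation (2) is the linear system solved in Theorem 2 of [1]. A positive multiplier marks a user whose price is zero.

## III. Theoretical Statements

We first ask when the consumption of each individual user falls.

**Theorem 1 (Individual Reductions).**

*(a) Fix prices $p_i<a_i$ and let $y=B^{-1}(\mathbf a-p)$. Every user's consumption is nonincreasing in every $\gamma_i$, throughout $[0,\infty)^n$, if and only if $Wy\le2y$. If in addition $(Wy)_i<2y_i$, then $x_i$ is strictly decreasing in $\gamma_i$.*

*(b) Let users be identical and prices optimal. If $W\in\mathcal W_3$, then for $\gamma\in[0,b]$ the equilibrium is unique and every $x_i^*$ is nonincreasing in $\gamma$. On any network, a user whose influence exceeds $3$ consumes more than $x^0$ for all small $\gamma>0$.*

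Theorem 6 of [1], read with a common price, is the case of constant $y$ in part (a). Part (b) shows that its conclusion depends on the network once prices adjust.

We now turn to the aggregate. Fix $a,b,\gamma>0$, $c\ge0$, and $s>1$, and put

$$\alpha=\frac a\gamma,\qquad \kappa=4+\frac{2(2b+c)}\gamma,\qquad \bar x=\frac a{2b+\gamma}.$$

Define

$$P_0=0,\qquad P_1=1,\qquad P_{\ell+1}=\kappa P_\ell-sP_{\ell-1},\tag{3}$$

$$D_\ell=P_{\ell+1}-P_\ell,\qquad N_\ell=\bar x+\alpha(P_1+\dots+P_\ell).$$

Let $L$ be the first $\ell\ge0$ with $D_{\ell+1}N_\ell\le D_\ell N_{\ell+1}$, and let $L=\infty$ if there is none. Since $(\kappa-2)\bar x>\alpha$, we have $L\ge1$. By induction, $D_\ell$, $P_{\ell+1}$, and $N_{\ell+1}$ are positive for $\ell\le L$. On this range the numbers $V_\ell=N_\ell/D_\ell$ are strictly decreasing. Put $V(s)=V_L$, understood as the limit if $L=\infty$.

**Theorem 2 (Worst-Case Consumption).**

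*(a) For identical users, the supremum of $\langle x^*\rangle$ over all $W\in\mathcal W_s$ and all equilibria equals $V(s)$.*

*(b) Suppose more generally that $\gamma_i=\gamma$, $b_i\ge b$, $c_i\ge c$, and $\gamma\bar x\le a_i\le a$ for all $i$. For every $W\in\mathcal W_s$, every equilibrium, and every integer $1\le m\le L$,*

$$\langle x^*\rangle\le V_m-\frac{P_m}{\gamma D_m}\big(a-\langle\mathbf a\rangle\big).$$

*(c) Let $s_0=2(b+c+\gamma)/\gamma$ and $R=(\kappa+\sqrt{\kappa^2-4s})/2$. Then*

$$V(s)=\frac{\alpha R}{(R-1)^2}\quad\text{if }s\le s_0,$$

$$V(s)=V_1=\frac{2a(b+\gamma)}{(2b+\gamma)(4b+2c+3\gamma)}\quad\text{if }s\ge\frac{s_0\bar x}{V_1}.$$

*The inequality $V(s)\le\alpha R/(R-1)^2$ holds whenever $4s\le\kappa^2$.*

The number $L$ is the depth of the extremal hierarchy described in Section IV-A. With little influence per user, the supremum is approached by ever deeper hierarchies. With much influence, a core and one layer of followers suffice. If $\gamma<b$, as in [1], part (b) admits valuations $a_i$ that differ by a factor of three.

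The next bound places no restriction on users or networks. For identical users it reduces to $\langle x^*\rangle\le V_1$, which is sharp by Theorem 2.

**Theorem 3 (Arbitrary Users).** *Let $M=\max_ia_i/(2b_i+\gamma_i)$ and $\mu=\min_i(2k_i+3\gamma_i)$. Every equilibrium on every network satisfies*

$$\sum_ix_i^*\le\sum_i\Big(1+\frac{\gamma_i}\mu\Big)\frac{a_i+\gamma_iM}{2k_i+4\gamma_i}.$$

These bounds decide when a program of peer comparisons can increase consumption.

**Theorem 4 (Backfire).** *Let the users share $a,b,c$, and let $\gamma>0$.*

*(a) Suppose all $\gamma_i=\gamma$. Some network has a backfiring equilibrium if and only if $2c>2b+3\gamma$.*

*(b) Suppose all $\gamma_i=\gamma$. If $s\le4k/\gamma+4$, every equilibrium on $\mathcal W_s$ has $\langle x^*\rangle<x^0$. If $s>4k/\gamma+9$ and $2c>2b+3\gamma$, some network in $\mathcal W_s$ has a backfiring equilibrium.*

*(c) Some network and some choice of exposures $\gamma_i\in[0,\gamma]$ give a backfiring equilibrium if and only if $2c+\gamma>2b$.*

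Thus, when $c\le b$, exposing all users equally never backfires, whatever the network and the strength of the effect. Exposing only a subset, as proposed in Section V of [1] for a fixed price, can backfire under optimal prices for a strictly larger set of parameters.

## IV. Comparison of Pricing Schemes

### A. Network Topologies

A *layered structure* consists of finitely many classes $C$ with masses $\pi_C>0$. Each class has a parent $C^+$. Exactly one class, the *core*, is its own parent. If the masses are rational, we obtain a network by taking class sizes proportional to the masses and at least two. Each user spreads her weight evenly over her parent class, excluding herself. A member of $C$ then has influence $\sum_{C':\,C'^+=C}\pi_{C'}/\pi_C$.

The *hierarchy* $\mathcal H_d$ has layers $\ell=0,\dots,d-1$ of mass $(s-1)s^{-\ell-1}$ and a core, indexed by $d$, of mass $s^{-d}$. The parent of layer $\ell$ is class $\ell+1$. For $d\ge1$, all classes except layer $0$ have influence $s$. The hierarchy $\mathcal H_0$ is the fully connected network.

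For finite $L$, the extremal structure in Theorem 2 consists of $\mathcal H_{L-1}$ and $\mathcal H_L$ with their cores merged. Their relative masses are chosen so that the optimal price of the core just reaches zero.

### B. Single Price and Price Discrimination

Under a single price, identical users all consume the same amount. Maximizing (1) over constant vectors gives, on every network, the consumption $x^u=a/(2k+2\gamma)$ and the profit $\Pi^u=na^2/(4k+4\gamma)$.

**Theorem 5 (Effect of Price Discrimination).** *Let users be identical, with $\gamma>0$.*

*(a) On every network the equilibrium profit $\Pi^*$ satisfies*

$$1\le\frac{\Pi^*}{\Pi^u}\le\Big(\frac{2b+2\gamma}{2b+\gamma}\Big)^2\frac{k+\gamma}{k+2\gamma},$$

*and neither bound can be improved.*

*(b) If $\gamma(2b+\gamma)\le8bc$ and $s>1$, the closure of the set of values $\langle x^*\rangle$ over $\mathcal W_s$ is the interval $[x^u,V(s)]$.*

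### C. Numerical Example

Take $a=10$, $b=1$, and $c=2$, the mean parameters of the simulations in [1], and let $\gamma=1/2$. Then $\alpha=\kappa=20$, $\bar x=4$, $x^0=1.25$, and $x^u\approx1.111$. Theorem 2 gives the following values, rounded to three decimals.

| $s$ | 3 | 14 | 20 | 30 | 40.8 | $\ge133/3$ |
|---|---|---|---|---|---|---|
| $L$ | $\infty$ | $\infty$ | 3 | 2 | 2 | 1 |
| $V(s)$ | 1.117 | 1.154 | 1.177 | 1.211 | 1.250 | 1.263 |

For a finite instance, take a core of two users with $84$ followers. Core users consume $620/159$ and followers $190/159$, so the average is $200/159>1.25$. The prices are about $0.25$ and $8.36$, and all assumptions of [1] hold. Peer effects save $11\%$ on this network under the optimal single price, but they raise consumption under price discrimination. With $88$ followers, the formula in Theorem 2 of [1] gives the core a negative price, while the bounds above still apply.

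## V. Conclusion

For identical users, we determined the worst-case equilibrium consumption in the game of [1] under every influence bound $s>1$. The savings that occur at a fixed price can be reversed by price discrimination, and with equal exposure this is possible exactly when $2c>2b+3\gamma$.

Our upper bounds are not claimed to be sharp for a prescribed heterogeneous population or a prescribed number of users. These cases remain open, as does the lowest possible consumption when the condition in Theorem 5(b) fails.

## Appendix

We use the following elementary fact several times.

**Fact.** Let $Q$ be symmetric with nonpositive off-diagonal entries, and let $Qy=g$ for entrywise positive vectors $y$ and $g$. Then $y$ is the unique maximizer of $g^\top x-\frac12x^\top Qx$.

Indeed, $\operatorname{diag}(y)\,Q\operatorname{diag}(y)$ has nonpositive off-diagonal entries and positive row sums. It is therefore strictly diagonally dominant with positive diagonal, so $Q$ is positive definite.

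### Proof of Lemma 1

The best response of user $i$ is $(a_i-p_i+\gamma_i(Wx)_i)_+/(2b_i+2\gamma_i)$. This map is a contraction in the maximum norm, so the second stage has a unique Nash equilibrium $x$.

If $x_i>0$, then $p_i=(\mathbf a-Ax)_i$. If $x_i=0$, then $(Ax)_i\le0$. Hence $p\ge0$ implies $Ax\le\mathbf a$, and the profit equals (1). Conversely, every feasible $x$ is induced by $p=\mathbf a-Ax$. A largest coordinate $x_j$ of a feasible vector satisfies $(2b_j+\gamma_j)x_j\le a_j$. The feasible set is therefore compact, and a maximizer exists.

The constraints are linear, so the Karush–Kuhn–Tucker conditions hold at every maximizer. They give (2) with an extra nonnegative term on the right, which vanishes if $x_i>0$. If $x_i=0$, then $(Ax)_i<a_i$ and so $\lambda_i=0$. The left side would be zero and the right side positive. Thus $x>0$, and (2) holds.

The last claim follows from (2) if $\lambda_i=0$, and from $(2b_i+2\gamma_i)x_i=v_i$ otherwise. ∎

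### Proof of Theorem 1

(a) The matrix $A$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. By the Neumann series, $A^{-1}$ is nonnegative with positive diagonal. So the Nash equilibrium is $x=A^{-1}By>0$, and

$$\frac{\partial x}{\partial\gamma_i}=-\big(2x_i-(Wx)_i\big)A^{-1}e_i,$$

where $e_i$ is the $i$th unit vector. At $\Gamma=0$ we have $x=y$, which proves necessity.

If $Wy\le2y$, then $A(y-x)=\Gamma(2y-Wy)\ge0$, so $x\le y$. The $i$th row of $Ax=By$ now gives

$$(b_i+\gamma_i)\big(2x_i-(Wx)_i\big)=b_i\big(2y_i-(Wx)_i\big)\ge b_i\big(2y_i-(Wy)_i\big).$$

This proves sufficiency and the strict statement.

(b) Put $E=4I-W-W^\top$ and $G=2kI+\gamma E$, so that $\Pi(x)=a\mathbf 1^\top x-\frac12x^\top Gx$. If $W\in\mathcal W_3$, then $E\mathbf 1\ge0$. Hence $G$ is positive definite and $G^{-1}\ge0$. The unconstrained maximizer $x=aG^{-1}\mathbf 1\ge0$ satisfies

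$$\frac{dx}{d\gamma}=-aG^{-2}E\mathbf 1\le0.$$

It is feasible for $\gamma\le b$, because $(Ax)_i\le(2b+2\gamma)x^0\le a$.

On an arbitrary network, $G$ is positive definite and $x$ is feasible for small $\gamma$, by continuity. At $\gamma=0$ the derivative of $x_j$ is $a(\sum_iw_{ij}-3)/(2k)^2$. ∎

### Proof of Theorem 2

**Step 1: Thresholds.** For an integer $1\le m\le L+1$, define

$$t_0=0,\qquad t_1=N_{m-1}/P_m,\qquad t_{\ell+1}=\kappa t_\ell-st_{\ell-1}-\alpha.\tag{4}$$

We add a superscript $m$ when needed. By induction, $t_\ell=t_1P_\ell-N_{\ell-1}+\bar x$ for $\ell\ge1$, so $t_m=\bar x$. The increments are

$$\delta_\ell=t_{\ell+1}-t_\ell=t_1D_\ell-\alpha P_\ell.$$

Substituting $t_1$ gives

$$P_m(\delta_m-\delta_{m-1})=D_mN_{m-1}-D_{m-1}N_m.\tag{5}$$

Put $\eta_\ell=s^\ell P_{m-\ell}$ for $0\le\ell\le m$. Both $\delta$ and $\eta$ satisfy the recursion in (3). Every solution $z$ of that recursion obeys

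$$P_mz_\ell=z_0\eta_\ell+z_mP_\ell\qquad(0\le\ell\le m).\tag{6}$$

To see this, note that the difference of the two sides is a solution vanishing at $0$. It is therefore a multiple of $P$, and it also vanishes at $m$.

Let $m\le L$. Then (5) gives $\delta_m>\delta_{m-1}$. Together with (6) at $\ell=m-1$, this yields $D_{m-1}\delta_m>\delta_0\eta_{m-1}>0$. So $\delta_m>0$, and (6) shows that $\delta_0,\dots,\delta_m$ are all positive.

The numbers $\omega_\ell=\delta_{\ell+1}\eta_\ell-\delta_\ell\eta_{\ell+1}$ satisfy $\omega_\ell=s\omega_{\ell-1}$ and $\omega_{m-1}=\delta_m\eta_{m-1}>0$. Hence

$$\eta_\ell/\delta_\ell\ \text{ is decreasing for }0\le\ell\le m.\tag{7}$$

If $L$ is finite, we also need the case $m=L+1$. Here

$$P_{L+1}\delta_L^{L+1}=N_LD_L-\alpha P_LP_{L+1}=N_{L-1}D_L-\alpha P_L^2=P_L\delta_L^L>0.$$

Applying (6) with $m=L$ to $z=\delta^{L+1}$ shows that $\delta_0^{L+1},\dots,\delta_L^{L+1}$ are positive. In all cases, therefore,

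$$0=t_0^m<t_1^m<\dots<t_m^m=\bar x\qquad(1\le m\le L+1).\tag{8}$$

**Step 2: The upper bound.** Assume the hypotheses of (b), and let $x$ be an equilibrium. Lemma 1 gives $0<x_i\le\bar x$. Put $\beta_i=(2b_i+2\gamma)/\gamma$ and $r_i=(W^\top\lambda)_i-\beta_i\lambda_i$. Dividing (2) by $\gamma$ gives

$$\kappa x\le\mathbf a/\gamma+Wx+W^\top x+r.\tag{9}$$

Let $\chi_\ell$ be the indicator vector of $\{i:x_i>t_\ell\}$, let $n_\ell$ be the size of this set, and put $Z_\ell=\sum_i(x_i-t_\ell)_+$. Then $\chi_0=\mathbf 1$, $Z_0=\sum_ix_i$, and $Z_m=0$. For $1\le\ell<m$,

$$\begin{aligned}
\chi_\ell^\top x&=t_\ell n_\ell+Z_\ell,\\
\chi_\ell^\top Wx&\le t_{\ell+1}n_\ell+sZ_{\ell+1},\\
x^\top W\chi_\ell&\le st_{\ell-1}n_\ell+Z_{\ell-1}.
\end{aligned}$$

Both inequalities use $x_i\le t+(x_i-t)_+$ and the bound on the column sums. The second also uses $t_{\ell-1}\ge0$ and $W\chi_\ell\le\mathbf 1$.

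Multiply (9) by $\chi_\ell^\top$ and use $a_i/\gamma\le\alpha$. The terms in $n_\ell$ cancel by (4), which leaves

$$\kappa Z_\ell\le sZ_{\ell+1}+Z_{\ell-1}+\chi_\ell^\top r\qquad(1\le\ell<m).$$

Multiplying (9) by $\mathbf 1^\top$ gives in the same way

$$(\kappa-1)Z_0\le n\big(\langle\mathbf a\rangle/\gamma+t_1\big)+sZ_1+\chi_0^\top r.$$

Add these inequalities, giving the one with index $\ell$ the weight $\eta_\ell$. Since $\kappa\eta_\ell=s\eta_{\ell-1}+\eta_{\ell+1}$ and $\eta_m=0$, the terms $Z_1,\dots,Z_{m-1}$ cancel. The coefficient of $Z_0$ is $(\kappa-1)P_m-sP_{m-1}=D_m$. With $h=\sum_{\ell<m}\eta_\ell\chi_\ell$ we obtain

$$D_mZ_0\le n\big(P_m\langle\mathbf a\rangle/\gamma+N_{m-1}\big)+h^\top r.\tag{10}$$

It remains to show that $h^\top r=\sum_i\lambda_i\big((Wh)_i-\beta_ih_i\big)$ is nonpositive. Let $\bar h=\sum_{\ell<m}\eta_\ell$, which bounds every entry of $h$. If $t_j<x_i\le t_{j+1}$, then (7) gives

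$$\frac{h_i}{x_i}\ge\frac{\eta_0+\dots+\eta_j}{\delta_0+\dots+\delta_j}\ge\frac{\bar h}{\bar x}.$$

If $\lambda_i>0$, then $\beta_ix_i\ge a_i/\gamma\ge\bar x$ by Lemma 1. Hence $\beta_ih_i\ge\bar h\ge(Wh)_i$, and so $h^\top r\le0$.

Since $N_{m-1}=N_m-\alpha P_m$, inequality (10) proves (b). Taking $m=L$, or letting $m\to\infty$ if $L=\infty$, proves the upper bound in (a).

**Step 3: Equilibria of layered structures.** Let users be identical, and consider a network built from a layered structure. Replace a feasible vector by its class averages. Averaging the constraints shows that feasibility is preserved.

The linear terms of (1) are unchanged, and so are the interaction terms between different classes. In a core of size $n_c$, the interaction term is

$$\frac{\gamma}{n_c-1}\Big(\big(\textstyle\sum_{\rm core}x_i\big)^2-\sum_{\rm core}x_i^2\Big),$$

which does not decrease. Finally, $\sum_ix_i^2$ strictly decreases unless $x$ was constant on classes.

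So every equilibrium is constant on classes, and its class values maximize

$$F_\pi(y)=\sum_C\pi_Cy_C\big(\alpha+y_{C^+}-\tfrac\kappa2y_C\big)$$

over $Y=\{y\ge0:(2b+2\gamma)y_C\le a+\gamma y_{C^+}\text{ for all }C\}$. The set $Y$ is compact and does not depend on $\pi$.

Now allow real masses. Suppose $y$ is a stationary point of $F_\pi$ with

$$0<y_C\le y_{C^+}\le\bar x\quad\text{for all }C.\tag{11}$$

Then $y\in Y$, and by the Fact it is the unique maximizer. By compactness, the maximizers of $F_{\pi'}$ over $Y$ converge to $y$ as $\pi'\to\pi$.

The structures used below are limits of rational ones with influence at most $s$. To see this, keep the depths fixed, approximate $s$ from below by rationals, and approximate the mixing weight by rationals. It therefore suffices to find stationary points that satisfy (11) and have the required mean.

On $\mathcal H_d$, with $y_{-1}=0$, the partial derivatives of $F_\pi$ divided by the class masses are

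$$\begin{aligned}
&\alpha+y_{\ell+1}+sy_{\ell-1}-\kappa y_\ell&&\text{for layer }\ell<d,\\
&\alpha+2y_d+(s-1)y_{d-1}-\kappa y_d&&\text{for the core}.
\end{aligned}\tag{12}$$

For $d\le L$, consider $\hat y_\ell=t_{\ell+1}^{d+1}$. It satisfies (11) by (8), and its core value is $\bar x$. Its layer derivatives vanish by (4). Its core expression in (12) equals $-(\delta_{d+1}^{d+1}-\delta_d^{d+1})$. By (5), this is negative for $d<L$ and nonnegative for $d=L$.

**Step 4: Sharpness.** Suppose $L$ is finite. Scale the masses of $\mathcal H_{L-1}$ by $1-\tau$ and those of $\mathcal H_L$ by $\tau$, and merge the two cores. All influences are at most $s$. Use $\hat y$ on each part. The derivative at the merged core is the weighted sum of the two core derivatives, so it vanishes for some $\tau\in(0,1]$. If $\tau=1$, omit the first part. This gives a stationary point satisfying (11).

To compute its mean, let $T_\ell$ consist of the core and all layers of index at least $\ell$, for $0\le\ell<L$. This set has mass $s^{-\ell}$. Let $f_\ell$ be the mean consumption on $T_\ell$, and let $f_L$ be the core value.

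For $1\le\ell<L$, every class in $T_\ell$ has influence $s$, and the classes with a parent in $T_\ell$ are exactly those of $T_{\ell-1}$. Every class in $T_{L-1}$ has the core as its parent. Summing the stationarity equations over each $T_\ell$ therefore gives

$$f_1=(\kappa-1)f_0-\alpha,\qquad f_{\ell+1}=\kappa f_\ell-sf_{\ell-1}-\alpha\tag{13}$$

for $1\le\ell<L$. The solution of this recursion is

$$f_\ell=f_0D_\ell-N_\ell+\bar x.\tag{14}$$

Since $f_L=\bar x$, the overall mean is $f_0=V_L$.

Now suppose $L=\infty$, and take $\mathcal H_d$ with $d\ge1$. Write the vanishing of (12) as $y=\Phi(y)$ by isolating the terms $\kappa y_\ell$ and $\kappa y_d$. The map $\Phi$ preserves the entrywise order, and $\Phi(\hat y)\le\hat y$. It also maps nonnegative nondecreasing sequences to positive nondecreasing sequences.

Thus $\Phi$ maps the compact convex set of nondecreasing sequences with $0\le y\le\hat y$ into itself. Brouwer's theorem gives a fixed point, which satisfies (11). The computation of (14) applies with $d$ in place of $L$, and $f_d>0$ yields

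$$f_0\ge V_d-\bar x/D_d.$$

Because $V_d\le V_0=\bar x$, we have $D_d\ge N_d/\bar x\to\infty$. This proves (a).

**Step 5: Closed forms.** Suppose $L=\infty$. Then $P_\ell>0$ for all $\ell\ge1$, so the roots of $z^2-\kappa z+s$ are real, since otherwise $P_\ell$ would change sign. It follows that $P_{\ell+1}/P_\ell\to R>2$. Hence $D_\ell/P_\ell\to R-1$, and the Stolz–Cesàro theorem gives $N_\ell/P_\ell\to\alpha R/(R-1)$. Therefore $V(s)=\alpha R/(R-1)^2$.

Suppose $L$ is finite, and define $f_\ell$ for all $\ell$ by (14) with $f_0=V_L$. The definition of $L$ gives

$$f_{L-1}<\bar x,\qquad f_L=\bar x,\qquad f_{L+1}\le\bar x.$$

By (13), $\kappa\bar x<\alpha+(1+s)\bar x$, which means $s>\kappa-1-\alpha/\bar x=s_0$. So $s\le s_0$ implies $L=\infty$.

If $L$ is finite and $4s\le\kappa^2$, put $\rho=\kappa-R>0$ and $\epsilon_\ell=f_{\ell+1}-f_\ell$. From (13) and $s=R\rho$ we get

$$\epsilon_\ell-\rho\epsilon_{\ell-1}=R^{\ell-1}(\epsilon_1-\rho\epsilon_0)=R^{\ell-1}\big((R-1)^2f_0-\alpha R\big).$$

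The left side is negative at $\ell=L$, so $V(s)<\alpha R/(R-1)^2$.

Finally, start (13) at $f_0=V_1$, so that $f_1=\bar x$. By (14), $L=1$ exactly when $f_2\le\bar x$. Since $f_2=\kappa\bar x-sV_1-\alpha$, this condition reads $sV_1\ge s_0\bar x$. Substitution into $V_1=(\alpha+\bar x)/(\kappa-1)$ gives the stated value. ∎

### Proof of Theorem 3

Summing (2) over $i$ gives

$$\sum_i(2k_i+3\gamma_i)x_i+\sum_i(2b_i+\gamma_i)\lambda_i=\sum_iv_i.$$

Drop the multipliers and use $x_i\ge v_i/(2k_i+4\gamma_i)$ from Lemma 1. Then

$$\mu\sum_ix_i\le\sum_i\big(v_i-(2k_i+3\gamma_i-\mu)x_i\big)\le\sum_iv_i\,\frac{\mu+\gamma_i}{2k_i+4\gamma_i}.$$

The claim follows from $v_i\le a_i+\gamma_iM$. ∎

### Proof of Theorem 4

(a) By Theorems 2 and 3, the supremum of $\langle x^*\rangle$ over all networks is $V_1=(\alpha+\bar x)/(\kappa-1)$. Since $x^0=\alpha/(\kappa-4)$, we have $V_1>x^0$ exactly when $\bar x>3x^0$. This is the condition $2c>2b+3\gamma$.

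(b) At $s=4k/\gamma+4=2\kappa-4$ we have $R=\kappa-2$. Theorem 2(c) gives

$$V(s)\le\frac{\alpha(\kappa-2)}{(\kappa-3)^2}<\frac\alpha{\kappa-4}=x^0.$$

The sets $\mathcal W_s$ are nested, so this covers all smaller $s$.

For the second claim, (12) shows that the stationary point on $\mathcal H_1$ is

$$y_1=\frac{\alpha(\kappa+s-1)}{(\kappa-1)^2-s},\qquad y_0=\frac{\alpha+y_1}\kappa.$$

Its mean is $(\alpha+y_1)/(\kappa-1)$. At $s=2\kappa+1=4k/\gamma+9$ we have $0<y_0<y_1=3x^0<\bar x$, and the mean equals $x^0$. For slightly larger rational $s$, condition (11) still holds and the mean exceeds $x^0$. Nestedness again gives the claim.

(c) In Theorem 3 we have $M\le a/(2b)$ and $\mu\ge2k$. The $i$th term of the bound is therefore at most $\phi(\gamma_i)$, where

$$\phi(g)=x^0\,\frac{(2k+g)\big(1+g/(2b)\big)}{2k+4g}.$$

We have $\phi(0)=x^0$. For $g>0$, the inequality $\phi(g)\le x^0$ is equivalent to $2c+g\le2b$. This proves necessity.

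Conversely, let $2c+\gamma>2b$. Take a core with $\gamma_i=0$ and $q$ followers per core user, each with $\gamma_i=\gamma$. For $x^0<y\le a/(2b)$ put

$$z=\frac{a+\gamma y}{2k+4\gamma},\qquad q=\frac{2ky-a}{\gamma z}.$$

If $q$ is rational, this defines a network. The vector equal to $y$ on the core and $z$ on the followers is positive, feasible, and stationary for (1). By the Fact it is the equilibrium. The change in total consumption per core user is

$$y-x^0+q(z-x^0)=q\Big(\big(1+\tfrac\gamma{2k}\big)z-x^0\Big).$$

At $y=a/(2b)$ this equals $q(\phi(\gamma)-x^0)>0$. Since $q$ is continuous and strictly increasing in $y$, some nearby $y$ gives both a rational $q$ and a positive change. ∎

### Proof of Theorem 5

(a) A single price is available to the seller, so $\Pi^*\ge\Pi^u$. Equality holds on $\mathcal H_0$, whose equilibrium is $\alpha/(\kappa-2)=x^u$ by (12).

Since $(Wx)_i\le\bar x$, each term of (1) is at most $(a+\gamma\bar x)^2/(4k+8\gamma)$. This gives the upper bound. For sharpness, let a core of two users consume $\bar x$, and let $n-2$ followers consume $(a+\gamma\bar x)/(2k+4\gamma)$. This vector is feasible, and every follower attains the termwise bound. Now let $n\to\infty$.

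(b) Let $x$ be an equilibrium, and put

$$Q=\kappa I-W-W^\top,\qquad \beta=1+\alpha/\bar x,\qquad \xi=x-x^u\mathbf 1,\qquad \nu=x^u/\bar x.$$

Lemma 1 gives $Qx=\alpha\mathbf 1-\beta\lambda+W^\top\lambda$, and $\beta x_i-(Wx)_i=\alpha$ whenever $\lambda_i>0$. Substituting these into $\xi^\top Q\xi=(x-2x^u\mathbf 1)^\top Qx+n\alpha x^u$ yields

$$n\alpha\big(\langle x\rangle-x^u\big)=\xi^\top Q\xi+\alpha(1-2\nu)\sum_i\lambda_i.\tag{15}$$

The matrix $Q$ need not be positive semidefinite. We bound its quadratic form by an argument of Picone type. From $2\xi_i\xi_j\le\beta\xi_i^2x_j/x_i+\xi_j^2x_i/(\beta x_j)$ we get

$$2\xi^\top W\xi\le\sum_i\frac{\xi_i^2}{x_i}\Big(\beta(Wx)_i+\frac{(W^\top x)_i}\beta\Big).$$

Put $g_i=\alpha+(Wx)_i$. Lemma 1 implies

$$\beta(Wx)_i\le g_i\le\kappa x_i,\qquad (W^\top x)_i\le\kappa x_i-g_i+\beta\lambda_i.$$

Since $\beta\ge1$, the bracket is at most $\kappa x_i+\lambda_i$. Therefore $\xi^\top Q\xi\ge-\sum_i\lambda_i\xi_i^2/x_i$.

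If $\lambda_i>0$, then $x^u\le\alpha/\beta\le x_i\le\bar x$. The function $(t-x^u)^2/t$ increases for $t\ge x^u$, so $\xi_i^2/x_i\le\bar x(1-\nu)^2$. Thus (15) is nonnegative provided that $\bar x(1-\nu)^2\le\alpha(1-2\nu)$. This inequality is equivalent to

$$\gamma(2b+\gamma)^2\le8bc\,(2b+c+\gamma),$$

which follows from the hypothesis.

Together with Theorem 2, this shows that every value $\langle x^*\rangle$ lies in $[x^u,V(s)]$. The lower end is attained on $\mathcal H_0$, and the upper end is approached by Theorem 2(a). The seller's problem separates over disjoint unions of networks, and $\mathcal W_s$ is closed under such unions. The attainable values are therefore closed under rational convex combinations, and so they are dense in the interval. ∎
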